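\documentclass[aps,twocolumn,pre]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\al{\alpha}
\def\ord{{\cal O}}
\def\E{{\bf E}}
\def\zt{{\tilde Z}}

\begin{document}

\title{Sharp Transitions in the Worst-Case Parallel Complexity\\ of Growing Networks with Aging Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The parallel complexity of sampling growing networks with aging links is classified. Each new node makes one link, and chooses its target with probability proportional to a power $\al$ of the target's degree. A link of age $\tau$ counts toward the degree with weight $g(\tau)$, and a node that finds no link of positive weight starts a new tree. For $0\le\al\le1$, and more generally for any nondecreasing subadditive kernel, a network of $N$ nodes can be sampled with high probability in $\ord(\log^4N)$ parallel steps, whatever the aging function. For every rational $\al>1$ or $\al<0$, even approximate sampling is {\bf P}-hard when $g$ is part of the input. The hard aging functions are specially constructed and are not monotone. Unless ${\bf P}\subseteq{\bf RNC}$, the worst-case depth therefore has sharp transitions at $\al=0$ and $\al=1$. The superlinear side is the deep one, which reverses the order found without aging.
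\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the amount of history that a growing network can hold. In the model of Barab\'asi and Albert~\cite{BaAl} nodes arrive one at a time and prefer to link to nodes that are already well connected. Krapivsky, Redner and Leyvraz~\cite{KrReLe,KrRe} made the preference proportional to a power $\al$ of the degree. They found a structural transition at $\al=1$, above which a single node collects almost all links.

Machta and Machta~\cite{MaMa} measured the history in these networks by their {\em depth}, the parallel time needed to draw a sample. They gave algorithms that take a logarithmic number of steps for $\al<1$ and a constant number for $\al>1$, and concluded that preferential attachment embodies very little history. They also sought a phase transition in complexity inside the class {\bf P}, like the transitions known for {\bf NP}-hard problems~\cite{Monasson}. Their transition separates two very fast algorithms and rests on upper bounds alone, so they called it tentative. They closed by suggesting that their method should reach richer rules, such as those with aging, and by raising the possibility that real networks have a complexity which the models lack.

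We address these questions for networks in which the influence of a link depends on its age. A recent citation, for example, may attract more readers than an old one. Memory of this kind has been studied for linear reinforcement by Cattuto, Loreto and Servedio~\cite{CaLoSe} and for temporal networks in Ref.~\cite{CoGr}. It differs from the aging of nodes in Refs.~\cite{DoMe,HaSe}, which is not treated here. Every node in our model brings one link, and a node that sees no link of positive weight starts a new tree.

The main result is a classification of all rational exponents. For $0\le\al\le1$ the network can be sampled in polylogarithmic time for {\em every} aging function. For $\al>1$ and for $\al<0$ a suitable nonmonotone aging function makes the network, grown from a single node, carry out any given polynomial time computation. Sampling is then {\bf P}-hard. Thus no improvement in algorithms can remove the transition at $\al=1$, unless all of {\bf P} has fast randomized parallel algorithms. Under the corresponding assumption for unary languages, we also obtain for each rational $\al>1$ one fixed model whose depth is not polylogarithmic.

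Later work on parallel network generation has concentrated on models without aging and on machines with few processors. Linear attachment can be generated without communication~\cite{SaSc}, and Allendorf {\em et al.}~\cite{Allendorf} treat nonlinear attachment in about $\sqrt N$ batches. On the side of hardness, diffusion-limited aggregation~\cite{MaGr} and majority-vote dynamics~\cite{Moore} have {\bf P}-complete prediction problems. In those results the random choices or the initial state are supplied as input, so they do not exclude a fast sampler. Our hardness results concern the distribution itself and apply to every sampling algorithm.

Section~\ref{sec:model} defines the models, and Sec.~\ref{sec:comp} sets out the computational framework and states the theorems. The parallel algorithms are described in Sec.~\ref{sec:alg}, and the running time of the network algorithm is bounded in Sec.~\ref{sec:eff}. Hardness is proved in Sec.~\ref{sec:hard}, and Sec.~\ref{sec:disc} discusses the scope of the results.

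\section{Growing Network Models with Aging Links}
\label{sec:model}

Nodes $1,\ldots,N$ arrive in order. Node $s$ brings link $s$, which joins it to an earlier node $p_s$. The exception is a {\em root}, whose link has the root itself as its only end. Node $t$ gives link $s<t$ a prescribed weight $a_{ts}\ge0$, so the degree of node $n<t$ as seen by $t$ is
\begin{equation}
\label{eq:degree}
k_n(t)=a_{tn}+\sum_{s<t:\,p_s=n}a_{ts}.
\end{equation}
Node $t$ attaches to $n$ with probability
\begin{equation}
\label{eq:rule}
\pi_n(t)=\frac{F(k_n(t))}{Z(t)},\qquad Z(t)=\sum_{n<t}F(k_n(t)).
\end{equation}
We always take $F(0)=0$ and $F(k)>0$ for $k>0$. Node $t$ is a root when $Z(t)=0$, that is, when all of its weights $a_{ts}$ vanish. In particular node 1 is a root, and the set of roots is not random.

In the model with {\em aging links}, $a_{ts}=g(t-s)$ for an aging function $g\ge0$. The homogeneous kernel is $F(k)=k^\al$ for $k>0$. With this kernel, $g\equiv1$ gives the model of Refs.~\cite{KrReLe,KrRe}.

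A kernel is {\em subadditive} if $F(k+k')\le F(k)+F(k')$, as every concave kernel is. The homogeneous kernel is both nondecreasing and subadditive exactly when $0\le\al\le1$.

\section{Parallel Sampling and Depth}
\label{sec:comp}

Our machine is a PRAM with random bits and a single program for all input sizes. A {\em fast sampler} receives $g(1),\ldots,g(N)$ in binary. It uses polynomially many processors and polylogarithmic time, both measured in the length of the input. For large $N$ its output $(p_t)$ must be within total variation distance $1/3$ of the true distribution.

Decision problems that can be solved with these resources and one-sided error form the class {\bf RNC}. Those that need no randomness form {\bf NC}. It is generally believed that ${\bf P}\not\subseteq{\bf RNC}$. We use two {\bf P}-complete problems~\cite{GrHoRu}. The first is to evaluate a circuit of two-input AND and OR gates. The second is to find the lexicographically first maximal independent set of an ordered graph, which contains a vertex if and only if it contains no earlier neighbor of that vertex. For both problems a proposed list of values for all gates or vertices can be checked in {\bf NC}. It is therefore enough to produce the correct list with constant probability.

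\begin{theorem}
\label{th:upper}
Let $F$ be nondecreasing and subadditive, and let the weights $a_{ts}\ge0$ be arbitrary. The algorithm of Sec.~\ref{sec:subalg} samples the network exactly. For $N\ge3$ it stops within $C\log^4N$ steps with probability at least $1-2N^{-2}$, where $C$ is an absolute constant. A step takes time $\ord(\log N)$ on $\ord(N^3)$ processors if real arithmetic and evaluation of $F$ have unit cost.
\end{theorem}

\begin{theorem}
\label{th:main}
Fix a rational $\al$ and consider the model of Sec.~\ref{sec:model} with $F(k)=k^\al$, the aging function being the input. If $0\le\al\le1$, there is a fast sampler, and its error is $\ord(N^{-2})$. If $\al>1$ or $\al<0$, there is no fast sampler unless ${\bf P}\subseteq{\bf RNC}$.
\end{theorem}

In Ref.~\cite{MaMa} depth is a property of one fixed model, and the only input is $N$. The next theorem is stated in that setting.

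\begin{theorem}
\label{th:fixed}
Suppose that some unary language in {\bf P} is not in {\bf RNC}, and let $\al>1$ be rational. There is a single aging function, whose first $N$ values are computable in {\bf NC}, for which no uniform algorithm samples the $N$-node network to within distance $1/3$ in polylogarithmic time on polynomially many processors.
\end{theorem}

\section{Parallel Algorithms for Models with Aging}
\label{sec:alg}

\subsection{A Coin Toss with Weighted Memory}
\label{sec:coin}

The threshold $\al=1$ already appears in a version of the coin toss of Ref.~\cite{MaMa}. Let $x$ be the fraction of heads among the tosses $s<t$, computed with the weights $a_{ts}$. Toss $t$ is a head with probability
\begin{equation}
\label{eq:h}
h(x)=\frac{x^\al}{x^\al+(1-x)^\al}.
\end{equation}
A toss whose weights all vanish has a prescribed outcome. At $\al=1$ each toss copies a random earlier one, and the chains of copies can be traced in parallel~\cite{MaMa}. For rational $0<\al<1$ the same can be done with a parity in place of a copy. This is a cancellative representation in the sense of Griffeath~\cite{Griffeath}.

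Let $Y,Y'$ be independent stable variables with $\E e^{-uY}=e^{-u^\al}$. Writing the denominator as an integral of an exponential gives the classical identity~\cite{Lamperti}
\begin{equation}
\E\,\frac{xY}{xY+(1-x)Y'}=h(x).
\end{equation}
Put $\mu=2x-1$ and $b=(Y-Y')/(Y+Y')$. Since $b$ is symmetric,
\begin{equation}
\label{eq:parity}
2h(x)-1=\E\,\frac{\mu+b}{1+b\mu}=\sum_{j\ge0}c_j\mu^{2j+1},
\end{equation}
where the numbers $c_j=\E[(1-b^2)b^{2j}]$ are nonnegative and sum to one.

Code heads and tails as $\pm1$. Toss $t$ may then be generated by drawing $j$ with probability $c_j$, picking $2j+1$ earlier tosses independently in proportion to $a_{ts}$, and multiplying their values. All of these choices can be made at once. What remains is a triangular linear system modulo 2, which is solved in time $\ord(\log^2N)$. The $c_j$ are computable in {\bf NC} by dividing power series. Setting $\mu=1-1/J$ in Eq.~\ref{eq:parity} shows that $\sum_{j\ge J}c_j=\ord(J^{-\al})$, so polynomially many terms suffice for error $1/N$.

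We show in Sec.~\ref{sec:super} that the coin toss is {\bf P}-hard for rational $\al>1$. The parity construction is limited to two outcomes, and the network needs a different method.

\subsection{Algorithm for Linear and Sublinear Kernels}
\label{sec:subalg}

We use the ghost node method of Machta and Machta~\cite{MaMa}, with one change: each undetermined link $s$ contributes its own amount $F(a_{ts})$ to the ghost. Let $G^S$ be the set of nodes whose targets are undetermined when step $S$ begins. Initially $G^1$ consists of all nodes other than roots. Let $k^S_n(t)$ be given by Eq.~\ref{eq:degree} with the sum restricted to $s\notin G^S$. For each $t$ that is not a root, set
\begin{align}
\zt^S(t)&=\sum_{n<t}F(k^S_n(t))+\sum_{s<t,\ s\in G^S}F(a_{ts}),\label{eq:zt}\\
\pi^S_n(t)&=F(k^S_n(t))/\zt^S(t),\\
Q^S(t)&=1-\sum_{n<t}\pi^S_n(t),
\end{align}
with $\pi_n^0(t)=0$ and $Q^0(t)=1$.

When link $s$ becomes determined, the second sum in Eq.~\ref{eq:zt} loses $F(a_{ts})$. By subadditivity the first sum gains at most this much. Hence $\zt^S(t)$ is nonincreasing in $S$ and each $\pi^S_n(t)$ is nondecreasing.

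Every node draws one independent uniform number $U_t\in[0,1)$. On step $S$ the interval $[Q^S(t),Q^{S-1}(t))$ is cut into pieces of lengths $\pi^S_n(t)-\pi^{S-1}_n(t)$, one for each $n<t$. If $U_t$ lies in piece $n$, then $p_t=n$. Thus
\begin{equation}
\label{eq:ghost}
t\in G^{S+1}\quad\Longleftrightarrow\quad U_t<Q^S(t).
\end{equation}
The pieces for node $t$ depend only on $U_1,\ldots,U_{t-1}$. Once all earlier nodes are determined, $Q^S(t)=0$ and the pieces assigned to $n$ have total length $\pi_n(t)$. The algorithm therefore stops within $N$ steps and its output obeys Eq.~\ref{eq:rule} exactly. A step consists of $\ord(N^2)$ sums of at most $N$ terms, which gives the cost per step stated in Theorem~\ref{th:upper}.

\section{Efficiency of the Parallel Algorithm}
\label{sec:eff}

The difficulty is that the ghost can weigh as much as all real nodes together, while determining a link may add almost no real weight. If $e$ bounds the probability that a node is undetermined, Eq.~\ref{eq:zt} by itself improves the bound only to $e/(1+e)$ on the next step. This recursion is marginal and gives a polynomial running time.

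We show that the marginal situation cannot persist along a chain of dependencies. A link adds little weight only if its target already has weight. If this is true of most links seen by $t$, then the owners of those links must have chosen from narrower distributions than $t$ does. Entropy thus falls along the chain, and there is only $\log N$ of it to lose.

Write $L=\log N\ge1$, with natural logarithms. For each $t$ that is not a root, define
\begin{equation}
F_t=\frac{F}{\sum_{s<t}F(a_{ts})},\qquad q_{ts}=F_t(a_{ts}).
\end{equation}
The $q_{ts}$ form a probability distribution on $s<t$. Put
\begin{equation}
H_t=-\sum_sq_{ts}\log q_{ts},\qquad \sigma_t^2=\sum_sq_{ts}^2,
\end{equation}
and let $H_t=0$ for a root.

The outcomes of step 1 are independent from node to node. On that step $t$ attaches to $n$ with probability
\begin{equation}
\label{eq:first}
\pi^1_n(t)\ge q_{tn}/2 .
\end{equation}
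The real weight that step 1 adds, as seen by $t$, is
\begin{equation}
f_t=\sum_{n<t}F_t(k^2_n(t))-1 .
\end{equation}
Adding link $s$ raises this quantity by an amount between $0$ and $q_{ts}$, whatever the other links do. In particular $0\le f_t\le1$. Finally, let
\begin{equation}
\beta_t=\E f_t+\sigma_t .
\end{equation}
The numbers $q_{ts}$, $H_t$ and $\beta_t$ are not random.

\subsection{An Entropy Inequality}

\begin{lemma}
\label{lem:entropy}
For every node $t$ that is not a root,
\begin{equation}
\sum_sq_{ts}H_s\le H_t-\tfrac1{10}+24\beta_tL .
\end{equation}
\end{lemma}

{\em Proof.} Reveal the outcomes of step 1 in increasing order of the node label. Consider a node $s$ with $q_{ts}>0$, just before its outcome is revealed. Let $C_s$ be the set of nodes $n<s$ whose weight under $F_t$ exceeds $q_{ts}/2$, counting $a_{tn}$ and the links revealed so far. Put $u_s=\sum_{n\le s}q_{tn}$. The nodes $n<s$ have total weight at most $u_s+f_t$, so
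\begin{equation}
\label{eq:size}
\max(1,|C_s|)\le 2(u_s+f_t)/q_{ts}.
\end{equation}

Let $\epsilon_s=\sum_{n\notin C_s}q_{sn}$, with $\epsilon_s=0$ if $s$ is a root. By Eq.~\ref{eq:first}, node $s$ attaches outside $C_s$ on step 1 with conditional probability at least $\epsilon_s/2$. In that case the weight of its target rises from at most $q_{ts}/2$ to at least $q_{ts}$. The increases from all $s$ add up to $f_t$, and therefore
\begin{equation}
\label{eq:escape}
\sum_sq_{ts}\,\E\epsilon_s\le4\,\E f_t .
\end{equation}

Now give mass $0.9/|C_s|$ to each node of $C_s$ and mass $0.1/N$ to each other node. The total is at most one, so Gibbs' inequality and Eq.~\ref{eq:size} give
\begin{equation}
H_s\le\log\frac{20\,(u_s+f_t)}{9\,q_{ts}}+\epsilon_s\log(10N).
\end{equation}
This also holds for a root. Multiply by $q_{ts}$, sum over $s$ and take expectations. Using Eq.~\ref{eq:escape}, $\log(20/9)<0.8$ and $4\log(10N)\le14L$, we obtain
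\begin{align}
\sum_sq_{ts}H_s\le{}& H_t+0.8+14\beta_tL\nonumber\\
&+\E\sum_sq_{ts}\log(u_s+f_t).\label{eq:almost}
\end{align}
The intervals $(u_s-q_{ts},u_s]$ tile $(0,1]$, and each has length at most $\sigma_t$. With $b=f_t+\sigma_t$, the last sum is thus at most
\begin{equation}
\int_0^1\log(y+b)\,dy\le-1+2\sqrt b\le-0.9+10b,
\end{equation}
where we used $\log(1+z)\le\sqrt z$. Since $\E b=\beta_t$, substitution in Eq.~\ref{eq:almost} proves the lemma. $\square$

The gain comes from $\int_0^1\log y\,dy=-1$. It is available because a link can point only to an {\em older} node.

\subsection{A Sum over Chains of Undetermined Nodes}

McDiarmid's inequality~\cite{McD} applies to a function of independent variables that changes by at most $c_s$ when variable $s$ is changed. Such a function falls $x$ below its mean with probability at most $\exp(-2x^2/\sum_sc_s^2)$. For $f_t$ we may take $c_s=q_{ts}$. Let $\cal G$ be the event that
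\begin{equation}
f_t\ge\phi_t:=\max\bigl(0,\ \E f_t-\sigma_t\sqrt{2L}\bigr)
\end{equation}
for every $t$ that is not a root. Then $\cal G$ has probability at least $1-N^{-3}$.

On the nodes that are not roots, define the deterministic matrix
\begin{equation}
\Gamma_{ts}=\frac{q_{ts}}{1+\phi_t+q_{ts}}\qquad(s<t),
\end{equation}
with all other entries zero. Suppose that $\cal G$ holds and $S\ge2$. In the normalization $F_t$, the first sum in Eq.~\ref{eq:zt} is at least $1+\phi_t$. The second sum is at least $q_{ts}$ for each $s\in G^S$. Hence
\begin{equation}
\label{eq:Qbound}
Q^S(t)\le\sum_{s\in G^S}\Gamma_{ts}.
\end{equation}

Condition on the outcomes $\cal F$ of step 1, which determine whether $\cal G$ holds. Let $\chi_t$ be the indicator of $t\in G^2$. Given $\cal F$ the $U_t$ remain independent, and $U_t$ is uniform on $[0,Q^1(t))$ if $\chi_t=1$. Write $e^S(t)=\Pr(t\in G^{S+1}\mid{\cal F})$. Since $Q^S(t)$ depends only on earlier nodes, Eqs.~\ref{eq:ghost} and \ref{eq:Qbound} give, on $\cal G$ and for $S\ge2$,
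\begin{align}
e^S(t)&=\frac{\chi_t}{Q^1(t)}\,\E[Q^S(t)\mid{\cal F}]\nonumber\\
&\le\frac{\chi_t}{Q^1(t)}\sum_s\Gamma_{ts}\,e^{S-1}(s).
\end{align}
The prefactor is read as zero if $Q^1(t)=0$. Iterating down to $e^1\le1$ produces a sum over strictly decreasing chains of nodes. Along any chain the factors $\chi_t/Q^1(t)$ are independent and have mean at most one. Averaging over $\cal F$ yields
\begin{equation}
\label{eq:paths}
\Pr\bigl(t\in G^{S+1}\text{ and }{\cal G}\bigr)\le\sum_s(\Gamma^{S-1})_{ts}.
\end{equation}

\subsection{The Running Time}

We have $\beta_t\le\phi_t+3\sigma_t\sqrt L$ and $\phi_t\le1$, so $\beta_t^2\le18L(\phi_t+\sigma_t^2)$. Also $1/(1+z)\le1-z/3$ for $0\le z\le2$. It follows that
\begin{equation}
\label{eq:row}
\sum_s\Gamma_{ts}\le1-\frac{\phi_t+\sigma_t^2}{3}\le1-\frac{\beta_t^2}{54L}.
\end{equation}
A chain therefore loses probability where $\beta_t$ is large, and by Lemma~\ref{lem:entropy} it loses entropy where $\beta_t$ is small. Both effects are captured by the potential $\psi_t=H_t+AL^3$ with $A=2\times10^5$:
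\begin{align}
\sum_s\Gamma_{ts}\psi_s&\le\psi_t-\frac1{10}+24\beta_tL-\frac{A}{54}(\beta_tL)^2\nonumber\\
&\le\psi_t-\frac1{20}.
\end{align}
Because $AL^3\le\psi_t\le2AL^3$, this implies
\begin{equation}
\sum_s(\Gamma^S)_{ts}\le2\exp\Bigl(-\frac{S}{40AL^3}\Bigr).
\end{equation}
The right side is below $N^{-3}$ for some $S=\ord(L^4)$. Summing Eq.~\ref{eq:paths} over $t$ and adding the probability that $\cal G$ fails completes the proof of Theorem~\ref{th:upper}.

For the first half of Theorem~\ref{th:main} we must also account for finite precision. The degrees are sums of input numbers and can be found exactly in {\bf NC}. For fixed rational $\al$ their powers can be found in {\bf NC} to relative accuracy $N^{-10}$. The endpoints of all pieces are then correct to within $\ord(N^{-9})$. Draw each $U_t$ to the same accuracy and stop after $C\log^4N$ steps. The run departs from the exact one only if some $U_t$ lies within $\ord(N^{-9})$ of one of its at most $N^2$ endpoints. This has probability $\ord(N^{-6})$, so the total error is $\ord(N^{-2})$.

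\section{Hardness of Sampling}
\label{sec:hard}

We now encode a {\bf P}-complete problem in an aging function. Every node applies the same function $g$, so a connection meant for one gate is also seen by all the others. To keep connections apart we use a Sidon set~\cite{ErTu},
\begin{equation}
\label{eq:sidon}
z_v=2mv^2+v,\qquad v=1,\ldots,m.
\end{equation}
A nonzero difference $z_u-z_v$ determines $u-v$ by reduction modulo $2m$, and then determines $u+v$. It therefore determines the ordered pair $(u,v)$.

\subsection{Hardness when $\al>1$}
\label{sec:super}

Two roots will compete for links according to the response $h$ of Eq.~\ref{eq:h}. As in von Neumann's multiplexing~\cite{vN}, a signal is the fraction of a large group of links that go to root 2. Each gate is held just below the point at which it could sustain itself, so that very weak inputs decide whether it survives. All gates start out true, and the false ones die in turn. This is the logic of the {\bf P}-complete pruning problem of Anderson and Mayr~\cite{AnMa}. Constants in this subsection may depend on $\al$.

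{\em The operating point.} The function $h$ is increasing and continuously differentiable on $[0,1]$. It satisfies $h'>0$ on $(0,1)$ and $h(x)\le(2x)^\al$. The ratio
\begin{equation}
x/h(x)=x+x^{1-\al}(1-x)^\al
\end{equation}
is strictly convex and equals 1 at $x=1/2$ and at $x=1$. It thus has a unique minimum $\omega_c<1$, at a point $x^*\in(1/2,1)$. Let $y^*=h(x^*)=x^*/\omega_c$, which also lies in $(1/2,1)$. We have
\begin{equation}
\label{eq:tangent}
h(x)\le x/\omega_c,
\end{equation}
with equality only at $0$ and $x^*$. Fix $\epsilon=\min(1/60,1-y^*)$. By compactness there is a $\gamma>0$ such that
\begin{equation}
\label{eq:gap}
h(\omega_cb)\le b-\gamma\quad\text{if }b\in[\epsilon,1],\ |b-y^*|\ge\epsilon .
\end{equation}

{\em The circuit.} Take a monotone circuit with $m$ gates, padded so that $m$ is large. Gate 1 is the constant false, and gates 2 and 3 are the constant true. Every later gate is the AND or OR of two distinct earlier gates. Choose, up to rounding $\delta$ down and $M$ up to powers of two,
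\begin{equation}
\delta=m^{-2\al/(\al-1)},\quad \zeta=\delta^2,\quad M=\zeta^{-3\al/(\al-1)}.
\end{equation}
A wire into an AND gate has strength $\delta$, and a wire into an OR gate has strength $2\delta$. Add a wire of strength $2\delta$ in each direction between gates 2 and 3. Then a true gate receives strength at least $2\delta$ from true gates. A false gate receives at most $\delta$ from true gates and at most $4\delta$ in all.

Set $T=10(m+1)/\delta$, $R=z_m$, $\Lambda=R(T+2)$ and $P=\Lambda(T+1)$. The integers $1,\ldots,P$ are called {\em cells}, and gate $v$ occupies the cell $i_v=R(T+1)+z_v\le\Lambda$. The other cells are {\em blank}. Define weights $w(d)$ on integer offsets as follows. For a wire from $u$ to $v$, let $w(z_u-z_v)$ be its strength. Let $w(0)$ be a binary fraction within $\zeta$ of $\omega_c-3\delta/2$. Let $w(\Lambda)>0$ bring the total to one, and let all other $w(d)$ vanish.

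{\em The aging function.} Put $D_0=M(T+1)P$, $D=D_0+MP$ and $N=(T+1)D$. Let $K$ be the least power of two above $N^2$. We denote the node $rD+jP+i$ by $(r,j,i)$ and call it copy $j$ of cell $i$ in generation $r$. Only the nodes with $0\le r\le T$ and
\begin{equation}
\label{eq:region}
0\le j<M(T+1-r),\quad Rr+3\le i\le P-\Lambda r
\end{equation}
will be followed. These ranges contain every gate cell.

Ages below $D_0$ serve to write generation 0. Set $g(1)=0$, and for $2\le\tau<D_0$ set
\begin{equation}
g(\tau)=\begin{cases}0&\text{if }\tau+1\equiv i_v\ ({\rm mod}\ P)\text{ for some }v,\\ K^{\tau-D_0}&\text{otherwise.}\end{cases}
\end{equation}
These weights sum to at most $2/K$. Larger ages perform the computation:
\begin{equation}
\label{eq:compute}
g(D-j'P-d)=w(d)/M
\end{equation}
for $0\le j'<M$ and $-R\le d\le\Lambda$. The ages in Eq.~\ref{eq:compute} are distinct and at least $D_0$. All remaining values of $g$ are zero. The size $N$ is polynomial in $m$, and $g$ can be written down in {\bf NC}.

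{\em Generation 0.} Since $g(1)=0$ and $g(2)>0$, the roots are nodes 1 and 2. Consider a node $3\le t\le D_0$. If its cell is blank, the heaviest link it sees is link 1. If its cell holds a gate, link 1 has weight zero and the heaviest is link 2, because gate cells are not adjacent. All other links together contribute total degree at most $4/K$ times the heaviest weight. So with probability at least $1-4N/K$, every such node attaches to root 2 if it lies in a gate cell and to root 1 otherwise.

{\em Later generations.} A {\em window} consists of $M$ consecutive copies of one cell in one generation, within the ranges of Eq.~\ref{eq:region}. Call a link {\em stray} if its target is not a root. Let $y_r(j,i)$ be the fraction of links to root 2 in the window that starts at $(r,j,i)$. Through Eq.~\ref{eq:compute}, node $(r+1,j,i)$ sees exactly the windows that start at $(r,j,i+d)$, with weights $w(d)$.

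Suppose that every window of generation $r$ has a stray fraction of at most $\zeta$, and put $x=\sum_dw(d)\,y_r(j,i+d)$. Then node $(r+1,j,i)$ sees roots 2 and 1 with degrees $x+\ord(\zeta)$ and $1-x+\ord(\zeta)$. The degrees of the other nodes come from their own links, from stray links and from ages below $D_0$. By Minkowski's inequality,
\begin{equation}
\Bigl(\sum_{n>2}k_n^\al\Bigr)^{1/\al}\le M^{1/\al-1}+\zeta+\frac4K\le3\zeta .
\end{equation}
Since $Z\ge3^{-\al}$, the new link is stray with probability at most $(9\zeta)^\al\le\zeta/2$. It goes to root 2 with probability $h(x)+\ord(\zeta)$. Both estimates hold whatever the rest of the past may be.

By Azuma's inequality, the fraction of either kind of link in a window is within $\zeta/2$ of its average conditional probability, except with probability $2e^{-M\zeta^2/8}$. There are at most $N$ windows. With probability $1-o(1)$, the bound on stray links therefore passes from each generation to the next. Let $y^+_r(i)$ and $y^-_r(i)$ be the largest and smallest values of $y_r(j,i)$ over $j$. On the same event,
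\begin{align}
y^+_{r+1}(i)&\le h\Bigl(\sum_dw(d)\,y^+_r(i+d)\Bigr)+\ord(\zeta),\label{eq:up}\\
y^-_{r+1}(i)&\ge h\Bigl(\sum_dw(d)\,y^-_r(i+d)\Bigr)-\ord(\zeta).\label{eq:down}
\end{align}

{\em The network evaluates the circuit.} We draw four conclusions from these inequalities, starting from $y_0=1$ on gate cells and $y_0=0$ on blank cells.

(i) {\em Blank cells always have $y^+\le\epsilon\delta$.} The offsets $0$ and $\Lambda$ lead from a blank cell to blank cells, and the other offsets have total weight at most $4m\delta$. By induction the right side of Eq.~\ref{eq:up} is at most $(10m\delta)^\al+\ord(\zeta)$. This is $o(\delta)$ by the choice of $\delta$.

(ii) {\em True gates always have $y^-\ge y^*$.} By induction the argument of $h$ in Eq.~\ref{eq:down} is at least $(w(0)+2\delta)y^*\ge x^*+\delta/4-\zeta$. Since $h'(x^*)>0$, the gain over $y^*$ exceeds the error $\ord(\zeta)$.

(iii) {\em After at most $10/\delta$ generations, every gate has $y^+\le y^*+\epsilon$ permanently.} Suppose that a gate has $y^+_r\le b$, with $b$ as in Eq.~\ref{eq:gap}. By (i) the argument of $h$ in Eq.~\ref{eq:up} is at most $\omega_cb+5m\delta$, so
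\begin{equation}
\label{eq:coarse}
y^+_{r+1}\le b-\gamma/2\le b-\delta/10 .
\end{equation}
Apply this repeatedly with $b=\max(y_r^+,y^*+\epsilon)$.

(iv) {\em False gates fall to $y^+\le\epsilon$ one after another.} Consider a false gate after the bound in (iii) has set in, and suppose that its false inputs have $y^+\le\epsilon$ from now on. By the Sidon property, the offsets of all wires other than its own inputs lead from its cell to blank cells. The nonzero offsets therefore contribute at most
\begin{equation}
\delta(y^*+\epsilon)+4\delta\epsilon+\epsilon\delta=\delta(y^*+6\epsilon)
\end{equation}
to the argument of $h$. Let $b=\max(y^+_r,\epsilon)$. If $|b-y^*|\le\epsilon$, the whole argument is at most
\begin{equation}
\omega_cb-\frac{\delta}{2}(y^*-15\epsilon)+\zeta\le\omega_cb-\frac\delta8+\zeta,
\end{equation}
and Eq.~\ref{eq:tangent} gives $y^+_{r+1}\le b-\delta/10$. For other $b$ the same bound is Eq.~\ref{eq:coarse}. Within $10/\delta$ more generations the gate has $y^+\le\epsilon$, and this persists.

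Taking the gates in order, we find that all have settled by generation $T$. With probability $1-o(1)$, each gate is true exactly when most links of its last window go to root 2. A fast sampler would thus give the values of all gates with probability at least $2/3-o(1)$, and so ${\bf P}\subseteq{\bf RNC}$.

The same proof applies to the coin toss of Sec.~\ref{sec:coin}. Tosses 1 and 2 are prescribed to be a tail and a head, and there are no stray links to control.

\subsection{Hardness when $\al<0$}

Here the node of smallest positive degree is favored, so a heavy link can make its target unavailable. Take a graph with vertices $1,\ldots,m$ and $e$ edges. Put $\rho=2e+4$, $\ell=4\rho$, $t_v=4\ell z_v+1$ and $N=t_m$. Let $K$ be the least power of two above $N^{3/|\al|}$.

For even ages, set $g(t_v-t_u)=1$ for each edge with $u<v$, and set $g=0$ otherwise. For odd ages, set $g(\tau)=0$ if $\tau<\ell$ and $g(\tau)=K^{-\tau}$ if $\tau>\ell$, with the exceptions
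\begin{equation}
\label{eq:special}
g(t_v-\rho)=K^{1-t_v},\qquad v=1,\ldots,m .
\end{equation}
The positive weights at odd ages are distinct powers of $K$, and they satisfy $K^{-\tau-\rho}\le g(\tau)\le K^{-\tau}$. The roots are the nodes $1,\ldots,\ell+1$.

Call a root $n$ {\em free} at time $t$ if $t-n$ is odd and exceeds $\ell$, and no link of weight 1 points to $n$. We claim that, with probability at least $1-1/N$, every node $t>\ell+1$ attaches to the free root of smallest degree.

Suppose that this holds before time $t$. Every link then points to a root of parity opposite to that of its owner. A link of odd age thus points to a root with the parity of $t$, and so a free root $n$ has degree exactly $g(t-n)$. There is always a free root $n\le\rho-2$. For $t\le4\ell$ no link has weight 1, and root 1 or root 2 is free. For $t>4\ell$ there are $e+1$ candidates of the right parity, of which at most $e$ are blocked. The smallest degree of a free root is therefore at most $K^{-(t-\rho+2)}$.

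Any node of positive degree that is not a free root is an end of a link of weight 1, or of a link of positive weight and odd age less than $t-\ell$. Its degree is at least $K^{-(t-3\rho)}$. The lightest free root is hence lighter than every competitor by a factor of at least $K$. It is chosen with probability at least $1-NK^\al\ge1-N^{-2}$, and the claim follows.

Now consider root $\rho$. If it is free at a time $t$ other than the $t_v$, its degree is $K^{-(t-\rho)}$ and it is not the lightest. At time $t_v$ it is the lightest whenever it is free, by Eq.~\ref{eq:special}. So $t_v$ attaches to $\rho$ if and only if no earlier $t_u$ with $g(t_v-t_u)=1$ has done so. By the Sidon property these $u$ are exactly the earlier neighbors of $v$. The set $\{v:p_{t_v}=\rho\}$ is thus the lexicographically first maximal independent set. A fast sampler again implies ${\bf P}\subseteq{\bf RNC}$, and Theorem~\ref{th:main} is proved.

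\subsection{A Single Deep Model}

To prove Theorem~\ref{th:fixed}, take a unary language in {\bf P} that is not in {\bf RNC}. For each $\nu$, the standard reduction~\cite{GrHoRu} constructs in {\bf NC} a monotone circuit whose gates include the answers for all lengths up to $\nu$. We pad it so that its size is at least $\nu$ and polynomial in $\nu$.

Build $g$ in stages, starting with $g(1)=0$ and $g=1$ up to a large constant age. Once $g(1),\ldots,g(\nu)$ are fixed, apply Sec.~\ref{sec:super} to the circuit for $\nu$ with three changes. Increase $D_0$ and $D$ by $\nu$. Let $(r,j,i)$ denote node $\nu+rD+jP+i$, and write generation 0 using only ages above $\nu$. Multiply the new weights by a power of two, so that the old ones sum to less than $1/K$ of the smallest positive new one.

The roots are still nodes 1 and 2, and the old weights change only the constants in the terms of order $1/K$. The stage ends at a size $N$ polynomial in $\nu$, which serves as the next value of $\nu$. Later stages do not affect the first $N$ nodes. Every length is thus decided by a network of polynomially related size, and the first $N$ values of $g$ are computable in {\bf NC}. A polylogarithmic sampler for this one model would place the language in {\bf RNC}, contrary to assumption.

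\section{Discussion}
\label{sec:disc}

For networks with one link per node and aging links, the worst-case depth is decided by the exponent alone. When $0\le\al\le1$, no way of weighting the past can build a long history into the network. The shallowness found by Machta and Machta is in this range a consequence of monotonicity and subadditivity, and it does not require all links to count equally. At every other rational exponent, preferential attachment with a suitable aging function can carry out any polynomial time computation.

The transition at $\al=1$ sits at the structural transition of the model without aging, as the one in Ref.~\cite{MaMa} does, but its direction is reversed. Without aging, superlinear attachment is easy because one early contest settles nearly everything. With aging, many contests can be held in succession, and superlinear reinforcement protects the result of each from noise.

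Several limitations should be kept in mind. The lower bounds rest on complexity assumptions, and they use aging functions designed for the purpose, with an exponentially large range of values. For $\al>1$ that range is needed only to write generation 0. We have not shown that a decreasing aging function, such as a power law, can produce depth. The exponent 4 in Theorem~\ref{th:upper} is not claimed to be optimal. Its proof also uses the fact that each undetermined link is balanced by the weight of its owner, and this balance is lost when a node brings several links.

The results bear on the question of real networks raised in Ref.~\cite{MaMa}. Within this class of models, depth can be present under a rule that remains pure preferential attachment. It requires an attachment kernel that fails to be nondecreasing and subadditive, and that is a property which can be tested against growth data.

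\end{document}
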